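# Active Local Learning of VC Classes: Minimax Rates in Labels and Pool Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Active local learning asks for the label of one query point, given a pool of $m$ unlabeled examples of which only $n$ may be labeled. Earlier guarantees concern particular classes (Backurs et al., 2020; Blanc et al., 2020). In this work, we determine the minimax rate for classes of bounded dual VC dimension, up to factors polylogarithmic in $n$, for every $m\ge n$ and every margin exponent. We do so for adaptive, one-round and proper learners, and the three rates differ. Every VC class can be learned locally with a label budget that does not depend on the class: one label without noise, and $O(\varepsilon^{-2})$ labels for agnostic error $\varepsilon$. No such budget exists for proper learners. In the noiseless case, a constant budget can require a pool of size $\varepsilon^{-\Theta(2^d)}$, where $d$ is the VC dimension.

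## 1 Introduction

Active local learning is the task of predicting the label of one query point from a pool of unlabeled examples, when only a few labels in the pool may be requested (Backurs et al., 2020). The requests may depend on the query. This separates it from ordinary active learning, which we call *global*, where one set of labels must serve all future queries. The same constraint arises in retrieval-based prediction, where a model reads only the labeled examples retrieved for its input.

One prediction may cost far fewer labels than a whole classifier. Backurs et al. (2020) showed that Lipschitz functions can be learned locally with a number of labels independent of the Lipschitz constant. Blanc et al. (2020) gave a local version of greedy decision-tree learning for monotone targets. Both rely on the structure of a specific class, and for general classes two questions have remained open. Which classes can be learned locally with a label budget independent of their complexity? What is the smallest error attainable with $n$ labels from a pool of size $m$?

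In this work, we answer both questions for binary classification, the second in the minimax sense and up to logarithmic factors. We assume no metric and no smoothness. The learner builds its own notion of similarity from the class and the unlabeled pool, and the governing parameter is the dual VC dimension $D$.

There are three main conclusions. The first is the *benefit of locality*: every VC class admits a label budget independent of the class, provided the learner may be improper. The second is the *price in unlabeled data*: without noise, the optimal error is of order $\min\{1/n,\,m^{-1/D}\}$. In the worst case, one label is therefore as useful as $m^{1/D}$ labels, and a smaller pool than $n^D$ gives no better rate than passive learning. The third is the *role of interaction*: with noise, adaptive requests can be polynomially better than one round of retrieval.

## 2 Related work

**Local learning and retrieval.** Fitting a separate model near each query goes back to Bottou and Vapnik (1992), and Basu et al. (2023) analyze it as a model of retrieval. Nearest-neighbor rates under smoothness and margin conditions are given by Chaudhuri and Dasgupta (2014). These works take the similarity as given. The label-query formulation of Backurs et al. (2020) is closely tied to active property testing (Balcan et al., 2012; Blum and Hu, 2018).

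**Global active learning.** With margin exponent $\beta$, passive learning of a VC class has rate $n^{-(1+\beta)/(2+\beta)}$ up to logarithms (Massart and Nédélec, 2006). With an unlimited pool, Hanneke and Yang (2015) show that the worst-case active rate is $n^{-(1+\beta)/2}+n^{-1}$, up to logarithms and factors in the VC dimension. Hanneke (2025) obtains related guarantees in the agnostic setting. The effect of the pool size on learning halfspaces is studied by Diakonikolas et al. (2024) and Sharma (2026).

**Low crossing numbers.** Chazelle and Welzl (1989) construct matchings and spanning trees that every set in a VC class cuts only rarely. The packing bound of Haussler (1995) gives the sharp crossing number, and our noiseless one-label upper bound is a direct application of these ideas. Partitions into larger cells are classical for geometric ranges (Matoušek, 1992). Moran et al. (2015) use dual packings for sample compression, and Cesa-Bianchi et al. (2013) predict node labels along spanning trees of a given graph.

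## 3 A statistical framework for local learning

### 3.1 Classification with a VC class

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$. Its *signal* is $s(x):=\mathbb E[Y\mid X=x]$, and the *risk* of a classifier is $R(f):=P(f(X)\ne Y)$. Let $\mathcal H$ be a nonempty class of classifiers, taken countable to avoid questions of measurability.

We write $d$ for the VC dimension of $\mathcal H$. Its *dual VC dimension* is the largest $k$ for which some $h_1,\dots,h_k\in\mathcal H$ realize all $2^k$ patterns $(h_1(x),\dots,h_k(x))$ as $x$ varies. Throughout, the integer $D\ge2$ is an upper bound on the dual VC dimension. By Assouad (1983), the dual VC dimension is at most $2^{d+1}-1$, and $d\le2^{D+1}-1$.

**Definition 1 (Margin class).** For $\beta\ge0$ and $C_\beta\ge1$, let $\mathcal P_\beta(\mathcal H)$ consist of the distributions that have a Bayes classifier $h^*\in\mathcal H$ and satisfy
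$$P(|s(X)|\le t)\le C_\beta t^\beta\qquad\text{for all }t>0.$$

For such $P$, the *excess risk* is
$$\mathcal E(f):=R(f)-R(h^*)=\mathbb E\big[|s(X)|\,\mathbf 1\{f(X)\ne h^*(X)\}\big].$$
We call $P$ *noiseless* if $Y=h^*(X)$ almost surely for some $h^*\in\mathcal H$. Noiseless distributions belong to $\mathcal P_\beta(\mathcal H)$ for every $\beta$.

### 3.2 Local learners

Fix $m\ge n\ge1$. The pool $(X_i,Y_i)_{i=1}^m$ is drawn i.i.d. from $P$. A *local learner* sees $X_1,\dots,X_m$, a query $x$ and a random seed. It requests at most $n$ of the labels $Y_i$ and outputs $\hat f(x)$. For a fixed pool and seed, this defines one classifier $\hat f$ on all of $\mathcal X$. We consider three models.

- **Adaptive (ad).** Each request may depend on the labels already received.
- **One-round (one).** All requests are chosen before any label is seen.
- **Proper (prop).** Requests may be adaptive, but $\hat f$ must always belong to $\mathcal H$.

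For a model $\bullet$, the minimax excess risk is
$$\mathcal E^\bullet(m,n):=\sup_{\mathcal H}\ \inf_{\hat f}\ \sup_{P\in\mathcal P_\beta(\mathcal H)}\mathbb E\,\mathcal E(\hat f).$$
The outer supremum runs over classes of dual VC dimension at most $D$. The learner knows $\mathcal H$ and $\beta$.

### 3.3 Connections to prior theory

**Backurs et al. (2020).** They require the local answers to agree with one near-optimal member of the class. Our proper model is the classification version of that requirement. The other two models keep a single well-defined classifier but let it lie outside $\mathcal H$.

**Zhu et al. (2026).** The one-round model is their retrieval-based learner, with corpus size $m$ and context size $n$, where we allow any retriever that uses only the features. For an $\alpha$-smooth posterior and no domain shift, they bound the excess risk of nearest-neighbor voting by a multiple of $\max\{(n/m)^\alpha,n^{-1/2}\}^{1+\beta}$. In our setting, $|s|$ may vary arbitrarily from point to point, subject to the margin condition.

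## 4 Performance guarantees for local learning

The argument has two parts. We first show how well unlabeled points can be grouped, and prove lower bounds that hold for all learners. We then construct learners that match these bounds.

### 4.1 Nearly pure cells and lower bounds

**Definition 2 (Minority count).** For a sign vector $g$, let $u(g)$ be the smaller of its number of $+1$ entries and its number of $-1$ entries. Given points $z_1,\dots,z_M$ and a *cell* $S\subseteq[M]$, put $u_h(S):=u\big((h(z_i))_{i\in S}\big)$.

Treating a cell as constant costs $u_h(S)$ mistakes. Lemma 2 below shows that using the class inside the cell reduces the resulting excess loss to about $\sqrt{u_h(S)}$. We need to control both quantities. Define
$$\psi_D(m,n):=\min\Big\{m^{-1/D},\ \frac1{\sqrt n}\Big(\frac nm\Big)^{\frac1{2D-2}}\Big\}.$$

**Lemma 1 (Nearly pure cells).** *Let $2\le N\le M$ be powers of two and let $z_1,\dots,z_M\in\mathcal X$. There are random partitions $\Pi_1,\Pi_2$ of $[M]$ into cells of size $N$ such that, for every $h\in\mathcal H$,*
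$$\mathbb E\,\frac1M\sum_{S\in\Pi_1}u_h(S)\le32\Big(\frac NM\Big)^{1/D},\qquad 
\mathbb E\,\frac1M\sum_{S\in\Pi_2}\sqrt{u_h(S)}\le64\log_2(N)\,\psi_D(M,N).$$
*Their laws depend only on the restriction of $\mathcal H$ to these points.*

See Appendix B.1 for the proof. The exponent $1/(2D-2)$ comes from building $\Pi_2$ at all scales at once. A single class shows that both exponents in $\psi_D$ are necessary.

**Proposition 1 (Lower bounds).** *For each $D\ge2$ there is a class $\mathcal H_D$ of dual VC dimension at most $D$ and VC dimension at most $2+\log_2(D-1)$ for which the following hold, for all $m\ge n\ge1$ and some $c=c(D,\beta)>0$.*

1. *Every adaptive learner has expected risk at least $\frac1{32}\min\{\frac1{Dn},m^{-1/D}\}$ on some noiseless distribution.*
2. *Every proper learner has expected risk at least $\frac1{32Dn}$ on some noiseless distribution.*
3. *Every adaptive learner has expected excess risk at least $c\big(n^{-\frac{1+\beta}2}+m^{-\frac{1+\beta}{2+\beta}}\big)$ on some $P\in\mathcal P_\beta(\mathcal H_D)$.*
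4. *Every one-round learner has expected excess risk at least $c\min\{n^{-\frac{1+\beta}{2+\beta}},\psi_D(m,n)\}$ on some $P\in\mathcal P_\beta(\mathcal H_D)$.*

Proper learners must also pay for the VC dimension, even at constant accuracy.

**Proposition 2 (Cost of properness).** *For every $d\ge20$ there is a class of VC dimension $d$ such that, for every $m$, each proper learner with $n\le d/5-1$ has expected risk at least $1/30$ on some noiseless distribution.*

These propositions are proved in Appendices B.2 and B.3.

### 4.2 Finite-sample analysis

Let $M$ and $N$ be the largest powers of two with $M\le m+1$ and $N\le n+1$. Then $2\le N\le M$, $M\ge m/2$ and $N-1\ge n/2$. Insert the query at a uniformly random position $J$ among the first $M-1$ pool points. Call the resulting sequence $Z_1,\dots,Z_M$, and index the labels accordingly.

Both of our one-round learners partition this sequence by Lemma 1. They then request the other $N-1$ labels in the cell $S$ that contains $J$.

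**Voting learner.** Use $\Pi_1$. Draw $U$ uniformly from $(-\sqrt{N-1},\sqrt{N-1})$ and output
$$\operatorname{sign}\Big(U+\sum_{i\in S\setminus\{J\}}Y_i\Big).$$

**Selection learner.** Use $\Pi_2$. Draw independent fair bits $\xi_i\in\{0,1\}$, set $\xi_J=0$, and put $W_i:=\xi_iY_i$. Let $\mathcal G$ be the restriction of $\mathcal H$ to $S$, and let $g\triangle g'$ be the set of indices at which $g$ and $g'$ differ. With $\Lambda:=(2d+1+\beta)\log(N+1)$, call $g\in\mathcal G$ *plausible* if
$$\sum_{i\in g\triangle g'}g_iW_i\ge-\sqrt{\Lambda\,|g\triangle g'|}\qquad\text{for all }g'\in\mathcal G.$$
Let $\hat g$ be a plausible vector of smallest minority count, and output $\hat g_J$. Ties, and the case in which no vector is plausible, are resolved by a fixed order on $\mathcal G$.

The voting learner answers the first question of the introduction.

**Theorem 1 (Label budgets independent of the class).** *The voting learner satisfies the following.*

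1. *If $P$ is noiseless and $n=1$, then $\mathbb E R(\hat f)\le128\,m^{-1/D}$.*
2. *For every $P$, $\ \mathbb E R(\hat f)-\inf_{h\in\mathcal H}R(h)\le\sqrt{2/n}+64\,(n/m)^{1/D}$.*
3. *If $P\in\mathcal P_\beta(\mathcal H)$, then $\mathbb E\,\mathcal E(\hat f)\le C'n^{-(1+\beta)/2}+512\,(n/m)^{1/D}$, where $C'$ depends only on $\beta$ and $C_\beta$.*

The proof is in Appendix B.4. A class of infinite VC dimension cannot be learned uniformly even from a fully labeled pool. Hence finite VC dimension characterizes improper local learnability with a class-independent budget. By Proposition 2, no such budget covers all VC classes in the proper model.

For optimal dependence on $m$ we use the selection learner. In a cell $S$, write $s_i:=s(Z_i)$, $\ell(g):=\sum_{i\in g\triangle h^*}|s_i|$ and $\nu(t):=|\{i\in S:|s_i|\le t\}|$.

**Lemma 2 (Loss in one cell).** *Let $P\in\mathcal P_\beta(\mathcal H)$ and $\tau:=16\sqrt{\Lambda/N}$. Condition on the points of $S$, and compute $\hat g$ with all $N$ bits $\xi_i$ fair. With probability at least $1-N^{-(1+\beta)/2}$,*
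$$\ell(\hat g)\le8\sqrt{\Lambda\,u_{h^*}(S)}+\tau\,\nu(\tau)
\qquad\text{and}\qquad
\ell(\hat g)\le t\,\nu(t)+\frac{16\Lambda}t\quad\text{for all }t>0.$$

This is proved in Appendix B.5. When the pool is small, an adaptive learner can ignore the query and use the next result.

**Proposition 3 (A global learner).** *There is a proper learner whose requests do not depend on the query and which satisfies, for all $P\in\mathcal P_\beta(\mathcal H)$ and some $C=C(D,\beta,C_\beta)$,*
$$\mathbb E\,\mathcal E(\hat f)\le C\log^{3(1+\beta)}(2n)\Big(n^{-\frac{1+\beta}2}+m^{-\frac{1+\beta}{2+\beta}}+\frac1n\Big).$$

The dependence on $n$ is that of Hanneke and Yang (2015). Since we also need properness and the dependence on $m$, Appendix B.6 gives a proof, using elimination with an optimized sampling design in the manner of Katz-Samuels et al. (2021).

Our main result combines these bounds and answers the second question.

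**Theorem 2 (Minimax rates of local learning).** *Fix $D\ge2$, $\beta\ge0$ and $C_\beta\ge1$, and define*
$$\begin{aligned}
r^{\rm ad}(m,n)&:=n^{-\frac{1+\beta}2}+m^{-\frac{1+\beta}{2+\beta}}+\min\Big\{\frac1n,\ m^{-1/D}\Big\},\\
r^{\rm one}(m,n)&:=n^{-\frac{1+\beta}2}+\min\Big\{n^{-\frac{1+\beta}{2+\beta}},\ \frac1{\sqrt n}\Big(\frac nm\Big)^{\frac1{2D-2}},\ m^{-1/D}\Big\},\\
r^{\rm prop}(m,n)&:=n^{-\frac{1+\beta}2}+m^{-\frac{1+\beta}{2+\beta}}+\frac1n .
\end{aligned}$$
*There are $c,C>0$, depending only on $(D,\beta,C_\beta)$, such that in each model and for all $m\ge n\ge1$,*
$$c\,r^\bullet(m,n)\ \le\ \mathcal E^\bullet(m,n)\ \le\ C\log^{3(1+\beta)}(2n)\,r^\bullet(m,n).$$

Appendix B.7 contains the proof.

**Comparison of the rates.** Four cases show what the bounds say.

- **No noise.** The one-inclusion predictor has expected risk at most $2d/(n+1)$ from $n$ random labels (Haussler et al., 1994). Together with Theorem 1(1) and Proposition 1(1), this gives the noiseless minimax risk $\Theta_D(\min\{1/n,m^{-1/D}\})$. It holds for adaptive and one-round learners, with no logarithmic gap.

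- **Pool size in terms of $d$.** Let $d\ge2$. One label and $m\ge(128/\varepsilon)^{2^{d+1}-1}$ give noiseless error $\varepsilon\in(0,1)$ for every class of VC dimension $d$. Conversely, $\mathcal H_D$ with $D=2^{d-1}$ has VC dimension at most $d$. On this class, error $\varepsilon$ with $n<2^{-d-4}/\varepsilon$ forces $m\ge(32\varepsilon)^{-2^{d-1}}$.

- **Moderate pools.** Take $\beta=1$, $D\ge3$ and $m=n^{3/2}$. Adaptive learners have rate $1/n$, while one-round learners remain at the passive rate $n^{-2/3}$.

- **Large pools.** The rate $r^\bullet$ reaches its floor $n^{-(1+\beta)/2}$ at pool sizes of the following order.

| Model | $\beta\le1$ | $\beta>1$ |
|---|---|---|
| Adaptive | $n^{1+\beta/2}$ | $n^{D(1+\beta)/2}$ |
| One-round | $n^{1+\beta(D-1)}$ | $n^{D(1+\beta)/2}$ |
| Proper | $n^{1+\beta/2}$ | never |

## 5 Conclusions & Limitations

We determined the minimax rates of active local learning for VC classes in three models. With a large pool, improper local learners need a number of labels independent of the class, and for $\beta>1$ they beat the worst-case global rate. In the worst case, requiring properness removes both gains.

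The rates are worst-case over classes of a given dual dimension, and particular classes may be easier. The noisy rates have polylogarithmic gaps. In terms of $d$ alone, the optimal pool exponent is located only between $2^{d-1}$ and $2^{d+1}-1$. Our learners enumerate the restrictions of the class, and we make no claim of computational efficiency.

# Appendix

## A Standard tools

We use Hoeffding's and Bernstein's inequalities, the minimax theorem, and Sauer's bound of $(k+1)^d$ on the number of restrictions to $k$ points. We also use the following facts.

**Fact 1 (Haussler, 1995).** Let $\varepsilon\in(0,1]$ and let $\pi$ be a probability measure. Consider a family of binary functions of VC dimension at most $D$ in which any two members disagree with $\pi$-probability at least $\varepsilon$. Its size is at most $e(D+1)(2e/\varepsilon)^D$. For $D\ge2$, this is at most $(16/\varepsilon)^D$.

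**Fact 2 (Relative deviations; a consequence of Boucheron et al., 2005, Theorem 5.1).** Let $\mathcal A$ be a family of sets with at most $K$ restrictions to any $2m$ points. Let $P_m$ be the empirical measure of $m$ independent samples, and put $a:=4\log(8K/\delta)/m$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $P(A)\le2P_m(A)+a$ and $P_m(A)\le2P(A)+a$.

**Fact 3 (Two-point bound).** Any test between two equally likely laws has error at least $\frac12\big(1-\sqrt{\mathrm{KL}/2}\big)$, by Pinsker's inequality. The divergence between random signs with means $t$ and $-t$ is $t\log\frac{1+t}{1-t}$, which is at most $3t^2$ for $0\le t\le\frac12$.

## B Proofs

### B.1 Proof of Lemma 1 (Nearly pure cells)

There are finitely many partitions and finitely many restrictions of $\mathcal H$ to the points. By the minimax theorem, it suffices to fix a distribution $\pi$ on the restrictions and find deterministic partitions that satisfy the bounds on average over $h\sim\pi$. Define the pseudometric $\rho(i,j):=\pi\big(h(z_i)\ne h(z_j)\big)$.

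**Step 1: Dense balls.** We claim that among any $jk$ indices, some $k$ lie within distance $\varepsilon:=16j^{-1/D}$ of a common center. This is trivial if $\varepsilon>1$. Otherwise take a maximal subset with pairwise distances at least $\varepsilon$. Fact 1, applied to the functions $h\mapsto h(z_i)$, shows that it has at most $j$ members. Their $\varepsilon$-balls cover all $jk$ indices, which proves the claim.

We will use $\sum_{j\le r}j^{-1/D}\le2r^{1-1/D}$, valid for $D\ge2$.

**Step 2: The first partition.** When $jN$ indices remain, remove a cell $S$ of $N$ indices given by Step 1. Its minority count is at most the number of its points labeled differently from the center. Thus $\mathbb E_\pi u_h(S)\le16Nj^{-1/D}$. Summing over $j\le M/N$ gives $32M(N/M)^{1/D}$.

**Step 3: The second partition.** An even number $r$ of indices can be matched with total $\rho$-length at most $64r^{1-1/D}$. Indeed, when $2j$ indices remain, Step 1 supplies a pair at distance at most $32j^{-1/D}$.

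Start with singleton clusters, each its own representative. For $k=1,2,4,\dots,N/2$, match the $M/k$ current representatives in this way. Merge each matched pair of clusters, keeping one of the two representatives. The final clusters form $\Pi_2$.

Let $c_k(S)$ count the stage-$k$ edges inside $S$ whose endpoints are labeled differently by $h$. Put $T_k:=\sum_Sc_k(S)$, so that
$$\mathbb E_\pi T_k\le64(M/k)^{1-1/D}.$$
Consider the number of points labeled differently from their current representative. A stage-$k$ merge leaves it unchanged if the two representatives agree, and raises it by at most $k$ otherwise. Hence $u_h(S)\le\sum_kk\,c_k(S)$.

**Step 4: Sum over scales.** Since the $c_k(S)$ are integers, $\sum_S\sqrt{c_k(S)}\le T_k$. By Cauchy–Schwarz, the same sum is at most $\sqrt{(M/N)T_k}$. Subadditivity of the square root and Jensen's inequality give
$$\mathbb E_\pi\frac1M\sum_S\sqrt{u_h(S)}\le64\sum_k\min\{a_k,b_k\},$$
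where $a_k:=k^{\frac1D-\frac12}M^{-\frac1D}$ and $b_k:=N^{-\frac12}(k/M)^{\frac1{2D}}$.

We have $a_k\le M^{-1/D}$. With $\theta:=1/(D-1)\in(0,1]$, we also have
$$\min\{a_k,b_k\}\le a_k^\theta b_k^{1-\theta}=N^{-1/2}(N/M)^{\frac1{2D-2}},$$
because the powers of $k$ cancel. Each of the $\log_2N$ terms is therefore at most $\psi_D(M,N)$. ∎

### B.2 Proof of Proposition 1 (Lower bounds)

**Step 1: The class.** We use the polynomial design of Nisan and Wigderson (1994). For a prime $p$, let $\mathcal X_p$ be the set of $p^D$ formal polynomials over $\mathbb F_p$ of degree less than $D$. Let $\mathcal X$ be the disjoint union of these sets. For $a,b\in\mathbb F_p$, put
$$G_{p,a,b}:=\{x\in\mathcal X_p:x(a)=b\},$$
and let $h_{p,a,b}$ equal $+1$ exactly on this set. The class $\mathcal H_D$ consists of these functions and the constant $-1$.

Suppose $D+1$ members realize all sign patterns. They have a common positive point, so they share $p$ and have distinct values of $a$. The first $D$ of them then have only one common positive point, by interpolation. The patterns $(+,\dots,+,+)$ and $(+,\dots,+,-)$ cannot both occur, so the dual VC dimension is at most $D$.

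Two distinct points are both positive under at most $D-1$ members. A shattered set of size $k\ge2$ therefore satisfies $2^{k-2}\le D-1$.

Below we use Bertrand's postulate: for real $v\ge1$, the interval $[v,2v]$ contains a prime.

**Step 2: A random instance.** Let the marginal be uniform on $\mathcal X_p$. Draw $A,B\in\mathbb F_p$ and $\sigma\in\{\pm1\}$ uniformly and independently, and put $G:=G_{p,A,B}$. For $t\in(0,1]$, set $s=\sigma t$ on $G$ and $s=-1$ elsewhere. The Bayes classifier is $h_{p,A,B}$ or the constant $-1$. Since $G$ has mass $1/p$, the margin condition holds whenever $p\ge t^{-\beta}$.

For a fresh query $X$, the average excess risk is at least
$$\frac tp\,\mathbb P\big(\hat f(X)\ne\sigma\mid X\in G\big).\tag{1}$$
Conditioning on $X\in G$ sets $B=X(A)$. It leaves unchanged the joint law of $X$, $A$, $\sigma$, the pool features and the seed.

Let $I$ be a set of at most $n$ pool indices determined by $X$, the pool features and the seed. Let $K$ count the $i\in I$ with $X_i\in G$. The pool contains $m/p^D$ copies of $X$ on average. Any other polynomial agrees with $X$ at $A$ with probability at most $(D-1)/p$. Thus
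$$\mathbb E[K\mid X\in G]\le\frac m{p^D}+\frac{Dn}p.\tag{2}$$

**Step 3: Part 1.** Take $t=1$ and $p\in[v,2v]$, where $v:=\max\{4Dn,(4m)^{1/D}\}$. Let $I$ be the set requested when every answer is $-1$. By (2), $K=0$ with conditional probability at least $1/2$. In that case the runs under the two values of $\sigma$ coincide, and one of them errs. So (1) is at least $1/(4p)\ge1/(8v)$, which gives part 1.

**Step 4: Part 2.** Take $t=1$, $B=0$ and $p\in[2Dn,4Dn]$. Let the marginal be uniform on the nonzero polynomials in $\mathcal X_p$, and run the learner at the zero polynomial, which lies in $G$. Each pool point lies in $G$ with probability at most $(D-1)/p$ over $A$. As in Step 3, $\hat f(0)\ne\sigma$ with probability at least $1/4$.

Suppose this happens. If $\sigma=-1$, properness forces $\hat f=h_{p,a,0}$ for some $a$, which errs on $p^{D-1}-1$ support points. If $\sigma=+1$, then $\hat f\ne h_{p,A,0}$, so $\hat f$ is positive on at most $p^{D-2}$ points of $G$. It then errs on at least $p^{D-1}-1-p^{D-2}$ support points. Since $p\ge4$, the risk is at least $1/(2p)$ in both cases. Its average is at least $1/(8p)\ge1/(32Dn)$.

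**Step 5: Part 3.** Fix a nonconstant $h\in\mathcal H_D$ and points with $h(x_1)=1$ and $h(x_0)=-1$. Put $t:=\frac13\max\{n^{-1/2},m^{-1/(2+\beta)}\}$. Give $x_1$ mass $t^\beta$ and signal $\sigma t$. Give $x_0$ the remaining mass and signal $-1$. Both distributions belong to $\mathcal P_\beta(\mathcal H_D)$.

Run the learner at $x_1$. By the chain rule, the divergence between its two transcripts is at most $3nt^2$. By data processing from the fully labeled pool, it is also at most $3mt^{2+\beta}$. One of these is at most $1/3$. Fact 3 gives error probability at least $1/4$, and hence average excess risk at least $t^{1+\beta}/4$.

**Step 6: Part 4.** Return to Step 2 with $t\le1/2$ and $p\in[v,2v]$, where
$$v:=\max\{t^{-\beta},\ 12Dnt^2,\ (12mt^2)^{1/D}\}.$$
Let $I$ be the set retrieved by the one-round learner. By (2), $t^2\,\mathbb E[K\mid X\in G]\le1/6$. Given everything except $\sigma$ and the labels, only $K$ of the retrieved labels depend on $\sigma$. By Fact 3 and Jensen's inequality, the probability in (1) is at least $1/4$. The average excess risk is therefore at least
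$$\frac t{8v}\ge c\min\Big\{t^{1+\beta},\ \frac1{nt},\ t^{1-2/D}m^{-1/D}\Big\}.\tag{3}$$

Let $\varepsilon:=\min\{n^{-\frac{1+\beta}{2+\beta}},\psi_D(m,n)\}$ and $t_1:=\min\{1,1/(n\varepsilon)\}$. We check that all three entries in (3) are at least $\varepsilon$ at $t_1$. This is immediate for the second entry. If $t_1=1$, the other two are $1$ and $m^{-1/D}$. If $t_1=1/(n\varepsilon)$, the two required inequalities are
$$\varepsilon^{2+\beta}\le n^{-(1+\beta)}\qquad\text{and}\qquad\varepsilon^{2D-2}\le n^{-(D-2)}m^{-1},$$
and both follow from the definition of $\varepsilon$. Taking $t=t_1/2$ loses only a constant factor. ∎

### B.3 Proof of Proposition 2 (Cost of properness)

Choose a uniformly random $d$-dimensional subspace of $\mathbb F_2^{2d}$. A fixed nonzero vector lies in it with probability at most $2^{-d}$, and the same holds for its dual. At most $2^{0.94d}$ vectors have weight at most $d/5$. Since $2\cdot2^{-0.06d}<1$, some such code has both distance and dual distance greater than $d/5$.

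View its codewords as classifiers on $[2d]$. This class has VC dimension $d$. Let the marginal be uniform on $\{2,\dots,2d\}$, and let the target be a uniformly random codeword.

By the dual distance, any $n+1\le d/5$ coordinates of the target are independent and uniform. Given the pool features and the seed, each possible transcript at query $1$ fixes at most $n$ other coordinates. So the prediction at $1$ is wrong with probability $1/2$. In that event, a proper learner induces a different codeword, which errs on more than $d/5-1\ge3d/20$ support points. Its expected risk is at least $3/80>1/30$. ∎

### B.4 Proof of Theorem 1 (Label budgets independent of the class)

**Step 1: Exchangeability.** Draw the query and its label from $P$. The pairs $(Z_i,Y_i)_{i\le M}$ are then i.i.d., and $J$ is independent of these pairs and of the partition. Let $\hat y_j$ be the prediction made when $J=j$. For either one-round learner,
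$$\mathbb E R(\hat f)=\mathbb E\,\frac1M\sum_j\mathbf 1\{\hat y_j\ne Y_j\}.$$
If $P\in\mathcal P_\beta(\mathcal H)$, then likewise
$$\mathbb E\,\mathcal E(\hat f)=\mathbb E\,\frac1M\sum_j|s_j|\,\mathbf 1\{\hat y_j\ne h^*(Z_j)\}.\tag{4}$$
Since $N/M\le4n/m$, the first bound of Lemma 1 is at most $64(n/m)^{1/D}$.

**Step 2: Part 1.** Here $N=2$, and each point copies the label of its partner. A cell incurs $2u_{h^*}(S)$ mistakes, so Lemma 1 gives the claim.

**Step 3: Part 2.** Fix $h\in\mathcal H$, a cell $S$ and its labels. Put $T:=\sum_{i\in S}Y_i$ and $k:=N-1$. The function $\phi(v):=\mathbb E\operatorname{sign}(U+v)$ is $v/\sqrt k$ clipped to $[-1,1]$. It is $k^{-1/2}$-Lipschitz and satisfies $v\phi(v)\ge|v|-\sqrt k/4$. Hence
$$\sum_{j\in S}Y_j\,\phi(T-Y_j)\ge|T|-\frac{\sqrt k}4-\frac N{\sqrt k},\qquad\sum_{j\in S}Y_j\,h(Z_j)\le|T|+2u_h(S).$$
On this cell, the expected number of mistakes of the vote therefore exceeds that of $h$ by at most $u_h(S)+N/\sqrt k$. Sum over the cells, divide by $M$, and use Lemma 1 and $k\ge n/2$.

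**Step 4: Part 3.** Condition on the points and the partition. In a cell $S$, put $w:=\sum_{i\in S}|s_i|$ and $u:=u_{h^*}(S)$. By symmetry, assume that the majority label of $h^*$ is $+1$. We claim that the cell contributes at most
$$8u+e^8\,w\,e^{-w^2/(8N)}\tag{5}$$
to the expected sum in (4). Its contribution is always at most $w$, which proves (5) if $w\le8u$ or $w<8\sqrt N$.

Otherwise, for every $j\in S$,
$$\mathbb E\sum_{i\in S\setminus\{j\}}Y_i-\sqrt{N-1}\ \ge\ w-2u-2\sqrt N\ \ge\ \frac w2.$$
By Hoeffding's inequality, $\hat y_j=-1$ with probability at most $e^{-w^2/(8N)}$. The minority points contribute at most $u$, so (5) holds in this case too.

The first term of (5) contributes at most $512(n/m)^{1/D}$ to (4). For the second, we use the peeling argument of Audibert and Tsybakov (2007). For an integer $i\ge0$, a cell with $w/\sqrt N\in[i,i+1)$ has at least $N/2$ points with $|s|\le2(i+1)/\sqrt N$. The expected number of such cells is at most $(2M/N)\,C_\beta\big(2(i+1)/\sqrt N\big)^\beta$. The second term therefore contributes at most
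$$e^8\,2^{1+\beta}C_\beta\,N^{-\frac{1+\beta}2}\sum_{i\ge0}(i+1)^{1+\beta}e^{-i^2/8}.$$
The series converges, and $N\ge n/2$. ∎

### B.5 Proof of Lemma 2 (Loss in one cell)

**Step 1: Plausible vectors.** The $W_i\in[-1,1]$ are independent with means $s_i/2$. By Hoeffding's inequality and Sauer's bound, the following holds outside an event of probability $(N+1)^de^{-\Lambda/2}\le N^{-(1+\beta)/2}$:
$$\sum_{i\in g\triangle h^*}h^*(Z_i)W_i\ge\frac{\ell(g)}2-\sqrt{\Lambda\,|g\triangle h^*|}\qquad\text{for all }g\in\mathcal G.$$
Then the restriction of $h^*$ is plausible. So $\hat g$ is plausible and $u(\hat g)\le u:=u_{h^*}(S)$. Put $\Delta:=|\hat g\triangle h^*|$. Comparing the last display with the plausibility of $\hat g$ against $h^*$ gives
$$\ell(\hat g)\le4\sqrt{\Lambda\Delta}.\tag{6}$$

**Step 2: The first bound.** If $\Delta\le4u$, it follows from (6). Suppose $\Delta>4u$. Then $\hat g$ and $h^*$ have opposite majority labels, since otherwise $\Delta\le2u$. Also $4u<N$, so $\Delta\ge N-2u>N/2$.

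By (6), $\ell(\hat g)\le4\sqrt{\Lambda N}=\tau N/4$. At most $N/4$ of the disagreement points can therefore have $|s_i|>\tau$. Hence $\nu(\tau)\ge N/4$, and $\ell(\hat g)\le\tau\,\nu(\tau)$.

**Step 3: The second bound.** For every $t>0$, we have $\Delta\le\nu(t)+\ell(\hat g)/t$. By (6) and the arithmetic–geometric mean inequality,
$$\ell(\hat g)\le\frac{t\Delta}2+\frac{8\Lambda}t\le\frac{t\,\nu(t)}2+\frac{\ell(\hat g)}2+\frac{8\Lambda}t.$$
Rearranging finishes the proof. ∎

### B.6 Proof of Proposition 3 (A global learner)

Constants in this proof depend only on $(D,\beta,C_\beta)$. Discard pool points so that $m\le\lceil n^{2+\beta}\rceil$. If any are discarded, the resulting term $m^{-(1+\beta)/(2+\beta)}$ is at most $1/n$, so nothing is lost.

Put $\Gamma:=C_1\log n$ for a sufficiently large constant $C_1$, and let $T:=\lceil\log_2n\rceil$ and $n':=\lfloor n/T\rfloor$. Since the excess risk is at most one, we may assume that $n$ is large enough to have $1\le\Gamma\le m$ and $n'\ge n/(2T)$.

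**Step 1: The learner.** Let $V_0$ be the restriction of $\mathcal H$ to the pool. In round $r=0,\dots,T-1$, choose a probability vector $q$ on $[m]$, with all $q_i\ge1/(2m)$, that minimizes
$$\max_{g,g'\in V_r}\ \frac1{m^2}\sum_{i\in g\triangle g'}\frac1{q_i}.$$
Call the minimum $v_r^2$. Draw $I_1,\dots,I_{n'}$ independently from $q$, request their labels, and define
$$\tilde R_r(g):=\frac1{n'}\sum_{k=1}^{n'}\frac{\mathbf 1\{g_{I_k}\ne Y_{I_k}\}}{m\,q_{I_k}},\qquad\omega_r:=v_r\sqrt{\frac\Gamma{n'}}+\frac\Gamma{n'}.$$
Let $V_{r+1}:=\{g\in V_r:\tilde R_r(g)\le\min_{V_r}\tilde R_r+\omega_r\}$. Output the first member of $\mathcal H$, in a fixed enumeration, whose restriction lies in $V_T$. This uses at most $n$ labels.

**Step 2: Concentration.** Let $\hat R$ be the empirical risk on the fully labeled pool, and let $\bar g\in V_0$ minimize it. With $s_i:=s(X_i)$, put
$$L(g):=\frac1m\sum_{i\in g\triangle h^*}|s_i|,\qquad F(t):=\frac{|\{i:|s_i|\le t\}|}m,\qquad t_0:=\Big(\frac\Gamma m\Big)^{\frac1{2+\beta}}\le1.$$
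For $C_1$ large, each of the following three events has probability at least $1-1/n$.

First, apply Fact 2 to the sets $\{h\ne h^*,\,|s|>t\}$ and $\{|s|\le t\}$. They have at most $2(2m+1)^{d+1}$ restrictions to $2m$ points. Integrating over $t\in[0,1]$ for the first family, and using the margin condition for the second, gives
$$\mathcal E(h)\le2L(h)+\frac\Gamma m\quad(h\in\mathcal H),\qquad F(t)\le Ct^\beta\quad(t\ge t_0).\tag{7}$$

Second, Hoeffding's inequality gives, for all $g\in V_0$,
$$\hat R(g)-\hat R(h^*)\ge L(g)-\frac{\sqrt{\Gamma\,|g\triangle h^*|}}m.$$
Since $|g\triangle h^*|/m\le F(t_0)+L(g)/t_0$, the subtracted term is at most $\frac12\big(t_0F(t_0)+L(g)+t_0^{1+\beta}\big)$. Together with (7) and $\hat R(\bar g)\le\hat R(h^*)$, this yields
$$L(g)\le2\big(\hat R(g)-\hat R(\bar g)\big)+Ct_0^{1+\beta}.\tag{8}$$

Third, condition on the labeled pool and the earlier rounds. For $g,g'\in V_r$, the summands of $\tilde R_r(g)-\tilde R_r(g')$ have mean $\hat R(g)-\hat R(g')$, absolute value at most $2$, and second moment at most $v_r^2$. By Bernstein's inequality, their average deviates from its mean by more than $\omega_r$ with probability at most $2e^{-\Gamma/5}$. Take a union bound over $T$ rounds and at most $(m+1)^{2d}$ pairs.

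Assume all three events. Then $\bar g$ survives every round, and each $g\in V_{r+1}$ has $\hat R(g)-\hat R(\bar g)\le2\omega_r$. Define
$$e_r:=\max\Big\{t_0^{1+\beta},\ \max_{g\in V_r}L(g)\Big\}\le1.$$
By (8),
$$e_{r+1}\le4\omega_r+Ct_0^{1+\beta}.\tag{9}$$

**Step 3: The design variance.** Take any distribution on pairs $g,g'\in V_r$, and let $\phi_i$ be the probability that $g_i\ne g'_i$. Then $\frac1m\sum_i\phi_i|s_i|\le2e_r$. The choice
$$q_i=\frac1{2m}+\frac{\sqrt{\phi_i}}{2\sum_j\sqrt{\phi_j}}$$
gives $m^{-2}\sum_i\phi_i/q_i\le2\big(\frac1m\sum_i\sqrt{\phi_i}\big)^2$. If all $\phi_i$ vanish, any $q$ gives this bound.

Put $t:=e_r^{1/(1+\beta)}\in[t_0,1]$. By Cauchy–Schwarz,
$$\frac1m\sum_i\sqrt{\phi_i}\le F(t)+\Big(2e_r\cdot\frac1m\sum_{i:\,|s_i|>t}\frac1{|s_i|}\Big)^{1/2}.$$
Split the last sum into shells $2^jt<|s_i|\le2^{j+1}t$ with $j\ge0$ and $2^jt<1$. There are at most $C\Gamma$ shells. By (7), each contributes at most $C\max\{1,t^{\beta-1}\}$ after division by $m$. Since $e_rt^{\beta-1}=t^{2\beta}$, the right side is at most $C\sqrt\Gamma\,(t^\beta+\sqrt{e_r})$.

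The averaged objective is continuous and convex in $q$, and linear in the distribution on pairs. The minimax theorem therefore gives
$$v_r\le C\sqrt\Gamma\,\big(e_r^{\beta/(1+\beta)}+\sqrt{e_r}\big).$$

**Step 4: Iterate.** Put $\kappa:=\Gamma^2/n'$, so that $\kappa\le C\log^3(n)/n$. Step 3 and Young's inequality give $4\omega_r\le e_r/2+C(\kappa^{(1+\beta)/2}+\kappa)$. Substituting in (9) and iterating,
$$e_T\le\frac1n+C\big(\kappa^{\frac{1+\beta}2}+\kappa+t_0^{1+\beta}\big).$$
By (7), the output has excess risk at most $2e_T+\Gamma/m$, and $\Gamma/m\le t_0^{1+\beta}$. The failure events add at most $3/n$ to its expectation. ∎

### B.7 Proof of Theorem 2 (Minimax rates of local learning)

**Step 1: Lower bounds.** One-round and proper learners are special cases of adaptive learners. Combine part 3 of Proposition 1 with part 1 for the adaptive model, with part 4 for the one-round model, and with part 2 for the proper model.

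**Step 2: One-round upper bound.** Use the selection learner, and condition on the points and the partition. In the notation of Lemma 2, the prediction $\hat y_j$ has the law of $\hat g_j$ conditioned on $\xi_j=0$. This event has probability $1/2$, so
$$\mathbb P\big(\hat y_j\ne h^*(Z_j)\big)\le2\,\mathbb P\big(\hat g_j\ne h^*(Z_j)\big).$$
A cell thus contributes at most $2\,\mathbb E\,\ell(\hat g)$ to the expected sum in (4). On the failure event of Lemma 2, use $\ell(\hat g)\le N$.

The first bound of Lemma 2, together with Lemma 1 and the margin condition, gives
$$\mathbb E\,\mathcal E(\hat f)\le2\Big(512\sqrt\Lambda\,\log_2(N)\,\psi_D(M,N)+C_\beta\tau^{1+\beta}+N^{-\frac{1+\beta}2}\Big).$$
The second bound, with $t=(\Lambda/N)^{1/(2+\beta)}$, gives
$$\mathbb E\,\mathcal E(\hat f)\le2\Big((C_\beta+16)(\Lambda/N)^{\frac{1+\beta}{2+\beta}}+N^{-\frac{1+\beta}2}\Big).$$
We have $N\ge n/2$, $\psi_D(M,N)\le2\psi_D(m,n)$ and $\Lambda\le C\log(2n)$. The smaller of the two bounds is at most $C\log^{3(1+\beta)}(2n)\,r^{\rm one}(m,n)$.

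**Step 3: The other upper bounds.** Proposition 3 gives the proper rate. In the adaptive model, use the selection learner when $m^{-1/D}\le1/n$, and the learner of Proposition 3 otherwise. ∎
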